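# Tuning the Lasso by Approximate Cross-Validation: Failure at Interpolation and Optimality Before It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate leave-one-out (ALO) and generalized cross-validation (GCV) score an entire Lasso path without refitting. Their accuracy as risk estimates has been studied extensively. Those results do not determine whether the selected fit attains the sparse minimax rate when $p\gg n$. We answer this question for Gaussian data. Minimizing either score over the full path fails: for isotropic designs with $p/n\to\infty$ and signals of moderate size, the selected fit absorbs the noise with probability tending to one. Excluding fits with more than $(1-\eta)n$ variables, for any fixed $\eta>0$, removes the failure. Both rules then match the best remaining penalty up to a factor arbitrarily close to one and a remainder of order $\sigma^2\log p\log\log p/n$. They are therefore minimax rate optimal for sparsity $s\ge\log\log p$, without knowledge of $s$ or $\sigma$. The proofs require no support stability, strong convexity or grid of penalties.

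## 1 Introduction

The accuracy of a sparse regression depends on the rule that picks its penalty. With a penalty calibrated to the sparsity $s$ and the noise level $\sigma$, the Lasso attains the minimax rate $\sigma^2s\log(ep/s)/n$ [7, 23]. In practice neither quantity is known.

Cross-validation avoids this calibration at the cost of refitting. Two surrogates avoid the refitting too. GCV [11] corrects the training error using the size of the fitted model, and ALO [19, 21] corrects each residual using its leverage. Both can be evaluated along the whole path as it is computed [12].

Most theory for these scores concerns risk estimation, where the natural error is of order $n^{-1/2}$. Tuning in the sparse regime demands more, because the excess risks being compared can be almost as small as $1/n$. Moreover, both scores jump at every knot of the path, and a path can have exponentially many knots [17]. A minimizer may exploit any of these jumps. To our knowledge, it has remained open whether either score selects a rate-optimal Lasso when $p\gg n$.

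We show that the answer depends only on whether the search includes the end of the path. The contributions are these:

1. **Unrestricted tuning fails.** Near interpolation, the residual degrees of freedom are asymptotically Poisson. Their fluctuations drive both scores below the noise level.
2. **Capped tuning is optimal.** A cap such as $n/2$ on the model size yields an oracle inequality with leading constant arbitrarily close to one.
3. **Bounds at one penalty extend to the path.** We prove such a transfer at polynomial cost in probability, using only the randomness of the noise. It also gives a fixed-design oracle inequality for $C_p$.

### 1.1 Problem set-up

We observe $y=X\beta+\varepsilon$, with $X\in\mathbb R^{n\times p}$ and arbitrary $\beta\in\mathbb R^p$. Except in Theorem 5.3, we assume the following.

- **(A1)** *Gaussian data.* The rows of $X$ are i.i.d. $N(0,\Sigma)$, and $\varepsilon\sim N(0,\sigma^2I_n)$ is independent of $X$.
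- **(A2)** *Nonsingularity.* $\Sigma_{jj}\le1$ for all $j$, and $\Sigma\succeq I/\kappa$ for some $1\le\kappa\le p$.
- **(A3)** *High dimension.* $p\ge n\ge8$.

The Lasso and its excess prediction risk are
$$
b_\lambda=\arg\min_b\ \tfrac12\|y-Xb\|^2+\lambda\|b\|_1,\qquad R(\lambda)=\|\Sigma^{1/2}(b_\lambda-\beta)\|^2 .
$$
Write $r_\lambda=y-Xb_\lambda$ and $k_\lambda=\|b_\lambda\|_0$, and let $H_\lambda$ be the projection onto the span of the active columns. A *knot* is a penalty at which $\operatorname{sign}(b_\lambda)$ is not locally constant.

### 1.2 Cross-validation for the Lasso

For exact $K$-fold cross-validation on a geometric grid, Chetverikov, Liao and Chernozhukov [10] obtain squared error of order $s\log p\,\log(pn)/n$ under Gaussian noise. See also [34] on cross-validated Lasso penalties.

ALO is known to be accurate under conditions that stabilize the support [24]. Recent work treats nonsmooth penalties without such conditions [2, 15], including general strongly convex penalties [6]. Wilson, Kasy and Mackey [31] give selection guarantees under curvature assumptions. For GCV, the closest results take $p/n$ bounded. They give consistency [3], error of order $n^{-1/2}$ at one penalty [5], and uniform consistency on a fixed interval of positive penalties [18].

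Minimizing $C_p$ along the Lasso path was proposed in [12, 33]. Bellec and Zhang [8] analyze selection among finitely many candidates, with a remainder polynomial in their number. Tibshirani and Rosset [27] discuss the difficulties caused by discontinuous criteria.

Section 2 defines the rules, and Section 3 shows that their unrestricted versions fail. Section 4 locates the failure, and Section 5 removes it. Proofs are in the appendices.

## 2 Approximate cross-validation along the path

The two scores are
$$
\mathrm{ALO}(\lambda)=\frac1n\sum_{i=1}^n\frac{r_{\lambda,i}^2}{(1-H_{\lambda,ii})^2},\qquad
\mathrm{GCV}(\lambda)=\frac{\|r_\lambda\|^2/n}{(1-k_\lambda/n)^2}.
$$
We write $\mathrm{Score}$ for either one. For $m\le n-1$, let
$$
\Lambda_m=\{0<\lambda\le\|X^\top y\|_\infty:\ k_\lambda\le m\},\qquad
\widehat\lambda_m\in\arg\min_{\lambda\in\Lambda_m}\mathrm{Score}(\lambda).
$$
Larger penalties only repeat the zero fit. Almost surely $k_\lambda=n$ for all small $\lambda$, and the support at a knot is contained in the neighboring supports. Hence $\Lambda_m$ is compact, the scores are lower semicontinuous, and a minimizer exists. The *unrestricted* rule is $\widehat\lambda_{n-1}$, which searches every fit at which the score is defined.

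## 3 Inconsistency of the unrestricted rule

In this section we consider sequences with $n\to\infty$ and
$$
\Sigma=I,\qquad p/n\to\infty,\qquad \log^3p=o(n),\qquad \|\beta\|_1=o\big(\sigma\sqrt{n/\log p}\big).\tag{1}
$$
The last requirement is the usual condition for prediction consistency of a well-tuned Lasso. We first describe the end of the path.

**Lemma 3.1 (Poisson limit).** *Assume (1), and let $\lambda(\tau)=\tau\sigma\sqrt{2\log(p/n)/n}$. For each fixed $\tau>0$,*
$$
n-k_{\lambda(\tau)}\Rightarrow\mathrm{Poisson}(\tau),\qquad n\|r_{\lambda(\tau)}\|^2/\sigma^2\to\tau^2\ \text{ in probability}.
$$
*Moreover, for every $\delta>0$ there is a finite set $\mathcal T\subset(0,\infty)$ such that*
$$
\liminf_n\ \Pr\big(n-k_{\lambda(\tau)}\ge\tau+5\text{ for some }\tau\in\mathcal T\big)\ge1-\delta .
$$

Thus GCV at $\lambda(\tau)$ behaves like $\sigma^2\tau^2/J^2$ with $J\sim\mathrm{Poisson}(\tau)$. An upward fluctuation of $J$ makes this fit appear better than the true regression function.

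**Theorem 3.2 (Inconsistency).** *Assume (1), and let $\widehat\lambda=\widehat\lambda_{n-1}$ for either score. Then $k_{\widehat\lambda}/n\to1$ in probability, and*
$$
\|X(b_{\widehat\lambda}-\beta)\|^2/n\ge(1-o_P(1))\,\sigma^2 .
$$
*Also, $R(\widehat\lambda)\ge c\sigma^2/\log p$ with probability tending to one, for an absolute constant $c>0$.*

The in-sample error does not vanish, and the out-of-sample error decreases at best logarithmically. Spurious GCV minima near zero are known for splines in small samples [30]. For ridge regression, however, GCV is uniformly consistent even through interpolation [20]. The failure for the Lasso persists in the limit.

## 4 Uniform accuracy: Locating the failure

The jumps could conceivably create spurious minima elsewhere on the path. Our next result rules this out. Define
$$
\Delta=\frac{\sigma^2\log p}{n}\,\log\frac{\kappa\log p}{\delta}.
$$

**Theorem 4.1 (Uniform accuracy).** *Fix $\eta,\gamma\in(0,1)$ and let $m=\lfloor(1-\eta)n\rfloor$. There is $C=C(\eta,\gamma)$ such that, if $n\ge C\log^3p$ and $1/p\le\delta<1$, the following holds with probability at least $1-C\delta$. For both scores and every $\lambda\in\Lambda_m$ with $R(\lambda)\le\sigma^2$ or $\mathrm{Score}(\lambda)\le9\sigma^2$,*
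$$
\Big|\mathrm{Score}(\lambda)-\frac{\|\varepsilon\|^2}{n}-R(\lambda)\Big|\le\gamma R(\lambda)+C\Delta .
$$

The term $\|\varepsilon\|^2/n$ fluctuates at order $n^{-1/2}$, but it is common to all penalties and cancels in comparisons.

The proof has three ingredients. An exponential form of Stein's identity relates $k_\lambda$ to the correlation between the fit and the noise. The angle between the residual and the noise determines $R(\lambda)$. Finally, a counting argument for knots extends both relations from one penalty to all of them.

## 5 Correcting the selection rule

Theorem 4.1 suggests a simple correction: discard the fits with more than $(1-\eta)n$ variables, and minimize the score over the rest.

**Theorem 5.1 (Oracle inequality).** *Under the conditions of Theorem 4.1, with probability at least $1-C\delta$, both rules satisfy*
$$
R(\widehat\lambda_m)\le(1+\gamma)R(\lambda)+C\Delta\qquad\text{for every }\lambda\in\Lambda_m\text{ with }R(\lambda)\le\sigma^2 .
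$$
*The same holds with $\Lambda_m$ replaced by any subset, possibly data dependent, on which the score attains its minimum.*

The theorem assumes no sparsity or signal strength, and conditioning enters only through $\log\kappa$. For sparse signals it gives the following rate.

**Corollary 5.2 (Minimax rate).** *Fix $\eta$, and suppose the eigenvalues of $\Sigma$ are bounded above and away from zero. Let $\|\beta\|_0\le s$, where $1\le s\le p$, $s\log(ep/s)=o(n)$ and $\log^3p=o(n)$. With probability tending to one, both rules satisfy*
$$
R(\widehat\lambda_m)\le C\sigma^2\,\frac{s\log(ep/s)+\log p\log\log p}{n}.
$$
*This is the minimax rate whenever $s\ge\log\log p$.*

For example, take $\Sigma=I$, $\sigma=1$, $p=n^2$ and about $n^{1/4}$ coefficients equal to one. The unrestricted risk is at least of order $1/\log n$. With a cap of $n/2$, it is $O(n^{-3/4}\log n)$.

When $\sigma$ is known, the counting argument also handles the criterion $C_p(\lambda)=\|r_\lambda\|^2+2\sigma^2k_\lambda$. Here we need neither a random design nor a linear mean.

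**Theorem 5.3 (Fixed design).** *Let $p\ge8$, and let $X$ have columns in general position with norms at most $\sqrt n$. Suppose $X_S^\top X_S/n\succeq\phi I$ whenever $|S|\le m+1$, where $0<\phi\le1$. Let $y\sim N(\mu,\sigma^2I)$ and $\gamma,\delta\in(0,1)$. With probability at least $1-\delta-4p^{-2}$, any minimizer $\widehat\lambda$ of $C_p$ over $\Lambda_m$ satisfies*
$$
\|Xb_{\widehat\lambda}-\mu\|^2\le(1+\gamma)\inf_{\lambda\in\Lambda_m}\|Xb_\lambda-\mu\|^2+C_\gamma\,\sigma^2\log p\,\log\frac{\log p}{\phi\delta}.
$$

## 6 Conclusion and limitations

ALO and GCV resolve the small risk differences needed to tune a sparse regression, despite their discontinuities. Their failure is confined to fits with $n-o(n)$ variables, and a cap on the model size excludes those fits. Theorem 5.1 also covers implementations whose grids stop before the cap is reached.

Several questions remain. For $s=o(\log\log p)$, our bound exceeds the minimax rate by a factor of at most $\log\log p$, and we do not know whether this factor is needed. The proofs use Gaussian noise throughout and a Gaussian design for ALO and GCV. The negative result is asymptotic and restricted to isotropic designs, so it does not say how often the failure occurs at a given sample size.

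## References

1. D. Amelunxen, M. Lotz, M. McCoy, J. Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference*, 2014.
2. A. Auddy, H. Zou, K. Rahnama Rad, A. Maleki. Approximate leave-one-out cross validation for regression with $\ell_1$ regularizers. arXiv:2310.17629.
3. M. Bayati, M. Erdogdu, A. Montanari. Estimating LASSO risk and noise level. *NeurIPS*, 2013.
4. J.-M. Azaïs, M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.
5. P. Bellec. Out-of-sample error estimation for M-estimators with convex penalty. *Inf. Inference*, 2023.
6. P. Bellec. Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference II: General convex penalties. arXiv:2611.21877.
7. P. Bellec, G. Lecué, A. Tsybakov. Slope meets Lasso: improved oracle bounds and optimality. *Ann. Statist.*, 2018.
8. P. Bellec, C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.*, 2021.
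9. Z. Chen, J. Dongarra. Condition numbers of Gaussian random matrices. *SIAM J. Matrix Anal. Appl.*, 2005.
10. D. Chetverikov, Z. Liao, V. Chernozhukov. On cross-validated Lasso in high dimensions. *Ann. Statist.*, 2021.
11. P. Craven, G. Wahba. Smoothing noisy data with spline functions. *Numer. Math.*, 1979.
12. B. Efron, T. Hastie, I. Johnstone, R. Tibshirani. Least angle regression. *Ann. Statist.*, 2004.
13. A. Garnaev, E. Gluskin. On widths of the Euclidean ball. *Soviet Math. Dokl.*, 1984.
14. Y. Li, Y. Singer. The well-tempered Lasso. *ICML*, 2018.
15. H. Lin et al. On the accuracy of approximate leave-one-out with blockwise nonsmooth regularization in high-dimensions. arXiv:2610.27502.
16. Z. Lyu, M. Kolar, B. Aragam. Fast and consistent structure learning in graphical models via approximate cross-validation. *NeurIPS*, 2026.
17. J. Mairal, B. Yu. Complexity analysis of the Lasso regularization path. *ICML*, 2012.
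18. L. Miolane, A. Montanari. The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. *Ann. Statist.*, 2021.
19. T. Obuchi, Y. Kabashima. Cross validation in LASSO and its acceleration. *J. Stat. Mech.*, 2016.
20. P. Patil, Y. Wei, A. Rinaldo, R. J. Tibshirani. Uniform consistency of cross-validation estimators for high-dimensional ridge regression. *AISTATS*, 2021.
21. K. Rahnama Rad, A. Maleki. A scalable estimate of the out-of-sample prediction error via approximate leave-one-out cross-validation. *JRSS B*, 2020.
22. R. Ramer. On nonlinear transformations of Gaussian measures. *J. Funct. Anal.*, 1974.
23. G. Raskutti, M. Wainwright, B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inf. Theory*, 2011.
24. W. Stephenson, T. Broderick. Approximate cross-validation in high dimensions with guarantees. *AISTATS*, 2020.
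25. J. Taylor, J. Loftus, R. J. Tibshirani. Inference in adaptive regression via the Kac–Rice formula. *Ann. Statist.*, 2016.
26. R. J. Tibshirani. The lasso problem and uniqueness. *Electron. J. Stat.*, 2013.
27. R. J. Tibshirani, S. Rosset. Excess optimism: how biased is the apparent error of an estimator tuned by SURE? *JASA*, 2019.
28. R. J. Tibshirani, J. Taylor. Degrees of freedom in lasso problems. *Ann. Statist.*, 2012.
29. R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
30. G. Wahba, Y. Wang. Behavior near zero of the distribution of GCV smoothing parameter estimates. *Statist. Probab. Lett.*, 1995.
31. A. Wilson, M. Kasy, L. Mackey. Approximate cross-validation: guarantees for model assessment and selection. *AISTATS*, 2020.
32. Q. Zhou. Monte Carlo simulation for Lasso-type problems by estimator augmentation. *JASA*, 2014.
33. H. Zou, T. Hastie, R. Tibshirani. On the "degrees of freedom" of the lasso. *Ann. Statist.*, 2007.
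34. A sharp boundary for cross-validated lasso penalties. arXiv:2612.48699.

## A Analysis of the path for a fixed design

In all proofs we replace $(X,y,\beta)$ by $(X/\sqrt n,\ y/\sigma,\ \sqrt n\beta/\sigma)$. This reparametrizes the path and makes $\sigma=1$. Put $\ell=\log p\ge2$.

In this appendix $X$ is fixed and in general position, with column norms at most $2$, and $y=\mu+\varepsilon$. We use the following facts [26, 28].

- The solution is unique, continuous and piecewise linear in $\lambda$, and its active columns are linearly independent.
- The residual $r_\lambda$ is the projection of $y$ onto $\lambda\mathcal W$, where $\mathcal W=\{w:\|X^\top w\|_\infty\le1\}$.
- As functions of $y$, both $Xb_\lambda$ and $r_\lambda$ are $1$-Lipschitz. Their Jacobians are $H_\lambda$ and $I-H_\lambda$ almost everywhere.

Define
$$
h_\lambda=Xb_\lambda-\mu,\qquad D_\lambda=\langle\varepsilon,h_\lambda\rangle-k_\lambda,\qquad K_\lambda=k_\lambda+\|h_\lambda\|^2+\ell .
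$$
With probability at least $1-2p^{-2}$ we have $\|X^\top\varepsilon\|_\infty\le5\sqrt\ell$. On this event, every $\lambda\in\Lambda_m$ satisfies
$$
\lambda=\|X^\top r_\lambda\|_\infty\le5\sqrt\ell+2\|h_\lambda\|\le7\sqrt{K_\lambda}.\tag{2}
$$

### A.1 A single penalty

If $f:\mathbb R^n\to\mathbb R^n$ has Lipschitz constant below one, then $\varepsilon\mapsto\varepsilon-f(\varepsilon)$ is a bi-Lipschitz bijection. Changing variables in the Gaussian integral gives
$$
\mathbb E\Big[\det(I-\nabla f)\exp\big(\langle\varepsilon,f\rangle-\tfrac12\|f\|^2\big)\Big]=1.\tag{3}
$$
This is the finite-dimensional form of Ramer's formula [22]. Related computations appear for the Lasso in [32] and for cones in [1].

Take $f=\pm th_\lambda$ with $0<t\le1/2$. The determinant is $(1\mp t)^{k_\lambda}\ge\exp(\mp tk_\lambda-t^2k_\lambda)$. Markov's inequality then gives, for each $\lambda>0$ and $x>0$,
$$
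\Pr\big(|D_\lambda|>t(k_\lambda+\|h_\lambda\|^2)+x/t\big)\le2e^{-x}.\tag{4}
$$

### A.2 All penalties

For $G\ge1$, call $(\varepsilon',b')$ a *neighbor* of $(\varepsilon,b)$ if
$$
\varepsilon'=\varepsilon+Xd\ \text{ with }\|d\|_1\le1/G,\qquad\|b'-b\|_1\le1/G,\qquad\big|\|b'\|_0-\|b\|_0\big|\le1 .
$$

**Lemma A.1 (Transfer).** *Suppose $X_S^\top X_S\succeq\phi I$ for $|S|\le m+1$, where $0<\phi\le1$. Let $\mathcal A$ be a semialgebraic set of pairs $(\varepsilon,b)$ with $\|b\|_0\le m$ and $\|X^\top\varepsilon\|_\infty\le G$. Let $\mathcal A^+$ be the set of their neighbors. For any $\bar\lambda>0$, the quantity*
$$
\frac{8G(m+1)}{\phi}\int_0^{\bar\lambda+1}\Pr\big((\varepsilon,b_\lambda)\in\mathcal A^+\big)\,d\lambda
$$
*bounds both of the following:*

*(a) the expected number of knots $\lambda\le\bar\lambda$ with $(\varepsilon,b_\lambda)\in\mathcal A$;*

*(b) the probability that $(\varepsilon,b_\lambda)\in\mathcal A$ for some $\lambda\le\bar\lambda$.*

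The proof is in Appendix D.1. It is a counting argument of Kac–Rice type, a method applied to the first Lasso knot in [25]. Li and Singer [14] bound the number of knots under a random perturbation of the design, whereas here the design is fixed.

Let $\phi(K)$ be the largest $\phi\le1$ such that $X_S^\top X_S\succeq\phi I$ for all $|S|\le\min(K,m)+1$.

**Proposition A.2.** *Fix $0<t\le1/2$ and $0<\delta<1$. With probability at least $1-\delta-2p^{-2}$, every $\lambda\in\Lambda_m$ satisfies*
$$
|D_\lambda|\le C\Big(tK_\lambda+\frac1t\log\frac1{t\,\delta\,\phi(2K_\lambda)}\Big),
$$
*where $C$ is absolute.*

*Proof.* Fix a power of two $K\ge\ell$, and take $G=5\sqrt K$ and $\bar\lambda=7\sqrt K$. Define $k,h,D$ for an arbitrary pair $(\varepsilon,b)$ by the same formulas as above. Let $\mathcal A$ consist of the pairs with
$$
k\le\min(K,m),\quad k+\|h\|^2\le K,\quad\|X^\top\varepsilon\|_\infty\le G,\quad|D|>3+3tK+x/t .
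$$
Passing to a neighbor changes $\|h\|$ by at most $2/G$. It changes $\langle\varepsilon,h\rangle$ by at most $1+(2/G)(\sqrt K+2/G)\le2$. Every neighbor therefore has $k+\|h\|^2\le3K$ and $|D|>3tK+x/t$.

By (4) and Lemma A.1, the path meets $\mathcal A$ at some $\lambda\le\bar\lambda$ with probability at most $C_1K^2e^{-x}/\phi(K)$. Choose $x=\log\big(C_1K^3/(\delta\phi(K))\big)$. The resulting probabilities $\delta/K$ sum to at most $\delta$.

For each $\lambda$, take the level $K\in[K_\lambda,2K_\lambda)$ and apply (2). The claim follows from $\log K\le t^2K+2\log(1/t)$. ∎

### A.3 Proof of Theorem 5.3

The vector $h_\lambda$ lies in the span of $\mu$ and $k_\lambda$ columns. Gaussian concentration and a union bound over supports give, with probability at least $1-2p^{-2}$,
$$
|\langle\varepsilon,h_\lambda\rangle|\le C\|h_\lambda\|\sqrt{(k_\lambda+1)\ell}\quad\text{for all }\lambda .
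$$
Let $B=\ell\log(\ell/(\phi\delta))$. Proposition A.2 with $t=a/\ell$ gives $|D_\lambda|\le CaK_\lambda/\ell+C_aB$. Since $k_\lambda\le|\langle\varepsilon,h_\lambda\rangle|+|D_\lambda|$,
$$
K_\lambda\le\|h_\lambda\|^2+C\|h_\lambda\|\sqrt{K_\lambda\ell}+CaK_\lambda/\ell+C_aB .
$$
For small $a$ this yields $K_\lambda\le C\ell\|h_\lambda\|^2+C_aB$, and hence $|D_\lambda|\le Ca\|h_\lambda\|^2+C_aB$. Finally,
$$
C_p(\lambda)=\|\varepsilon\|^2+\|h_\lambda\|^2-2D_\lambda .
$$
Compare $\widehat\lambda$ with any $\lambda\in\Lambda_m$, and take $a$ to be a small multiple of $\gamma$. ∎

## B Evaluation of the scores

The rows of $X$ now have law $N(0,\Sigma/n)$, and $\mu=X\beta$. General position holds almost surely. Write
$$
V=\|\varepsilon\|^2,\qquad L(b)=\|\Sigma^{1/2}(b-\beta)\|^2,\qquad\omega(b)^2=\frac{L(b)}{n+L(b)},\qquad B=\ell\log\frac{\kappa\ell}\delta .
$$
In these units, $L(b_\lambda)=nR(\lambda)$ and $B=n\Delta$. Also $\ell/2\le B\le3\ell^2$.

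Fix a small $a>0$. Constants $C$, $c$ and those in $O(\cdot)$ depend only on $\eta$, while $C_a$ may also depend on $a$. We assume $n\ge C_a\ell^3$, so that in particular $\sqrt{\ell/n}\le a/\ell$.

### B.1 Concentration events

The following hold together with probability at least $1-C/p$.

- **(E1)** All column norms are at most $2$, $|V-n|\le C\sqrt{n\ell}$, and $\|X^\top\varepsilon\|_\infty\le5\sqrt\ell$.
- **(E2)** For every $b$ with $k=\|b\|_0\le n$, the vector $h=X(b-\beta)$ satisfies $\|h\|^2\le C\ell L(b)$ and $|\langle\varepsilon,h\rangle|\le C\sqrt{(k+1)\ell L(b)}$, with absolute constants.
- **(E3)** For all $K$, $\ \log(1/\phi(K))\le\log\kappa+C\big(1+\min(K,n)\ell/n\big)$.

Event (E1) follows from Gaussian and chi-square tail bounds.

For (E2), the vector $\Sigma^{1/2}(b-\beta)$ lies in one of at most $p^k$ fixed subspaces of dimension at most $k+1$. On each subspace, apply Gaussian concentration to the operator norm of $X\Sigma^{-1/2}$ and to the projection of $\Sigma^{-1/2}X^\top\varepsilon$. Given $\varepsilon$, the latter vector is $N(0,VI/n)$. A union bound finishes the argument.

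For (E3), an $n\times j$ standard Gaussian matrix with $2\le j\le n$ satisfies [9]
$$
\Pr(s_{\min}\le u\sqrt n)\le\big(eun/(n-j+1)\big)^{n-j+1}.
$$
For $j\le(1-\eta/2)n$, take $u=\frac{\eta}{2e}\exp(-2(j+2)\ell/(\eta n))$. The bound is then at most $p^{-j-2}$, which can be summed over supports.

By (E3), Proposition A.2 with $t=a/\ell$ gives, outside further probability $C\delta$,
$$
|D_\lambda|\le CaK_\lambda/\ell+C_aB\qquad\text{for all }\lambda\in\Lambda_m.\tag{5}
$$

Let $\xi$ denote the component of $\varepsilon$ orthogonal to the residual $r=y-Xb$.

**Lemma B.1 (Residual angle).** *For each $\lambda>0$ and $x>0$,*
$$
\Pr\Big(k_\lambda<n,\ \big|\|\xi_\lambda\|-\sqrt n\,\omega(b_\lambda)\big|>(2+2\sqrt x)\,\omega(b_\lambda)\Big)\le3e^{-x}.
$$

The proof is in Appendix D.2. To make this bound uniform, condition on a design satisfying its part of (E1) and (E3). Apply Lemma A.1 with $G=\bar\lambda=p$ to the pairs with $k\le m$, $\|X^\top\varepsilon\|_\infty\le p$, $\|\varepsilon\|\le2\sqrt n$, $\|r\|\ge1$ and
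$$
\big|\|\xi\|-\sqrt n\,\omega\big|>(2+2\sqrt x)\,\omega+1 .
$$
Passing to a neighbor moves $r$ by at most $4/p$. It therefore changes $\|\xi\|$ by at most $(2+8\sqrt n)/p$, and it changes $\sqrt n\,\omega$ by at most $1/p$. For $x=C\ell$, every neighbor thus satisfies the inequality in Lemma B.1.

The prefactor in Lemma A.1 is at most $p^C$ by (E3). Integrate over $X$ and take $x$ to be a large enough multiple of $\ell$. Outside probability $C/p$, we obtain
$$
\big|\|\xi_\lambda\|-\sqrt n\,\omega(b_\lambda)\big|\le C\sqrt\ell\,\omega(b_\lambda)+1\tag{6}
$$
for all $\lambda\in\Lambda_m$ with $\lambda\le p$ and $\|r_\lambda\|\ge1$.

### B.2 Proof of Theorem 4.1 for GCV

Both scores dominate the training error, a comparison also used to localize an ACV minimizer in [16]. It therefore suffices to treat $\lambda\in\Lambda_m$ with
$$
L(b_\lambda)\le n\quad\text{or}\quad\|r_\lambda\|^2\le9n.\tag{7}
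$$
We work on the events above and drop the subscript $\lambda$.

**An exact decomposition.** By (E1), (E2) and (7), $K\le Cn\ell$. Hence $\lambda\le p$ by (2), and $|D|\le Can$ by (5). It follows that
$$
\chi:=\frac{\langle\varepsilon,r\rangle}{n-k}=\frac{V-k-D}{n-k}=1+O(a).
$$
In particular $\|r\|\ge1$, so (6) applies. Let $\vartheta$ be the angle between $r$ and $\varepsilon$. Then
$$
n\,\mathrm{GCV}=\Gamma\,(1+\tan^2\vartheta),\qquad\Gamma:=n^2\chi^2/V=n(1+O(a)).\tag{8}
$$

**The angle.** Since $\sin^2\vartheta=\|\xi\|^2/V$, squaring (6) gives
$$
\sin^2\vartheta=\omega^2(1+O(a))+O(1/(an)).
$$
Thus $\cos^2\vartheta=1-\omega^2+O(a)$. In the first case of (7), $1-\omega^2\ge1/2$. In the second, $\cos^2\vartheta=\langle\varepsilon,r\rangle^2/(V\|r\|^2)\ge\eta^2/20$. For small $a$, both quantities are therefore at least $c$ in either case. Using $n\omega^2/(1-\omega^2)=L$, we get
$$
n\tan^2\vartheta=L(1+O(a))+O(1/a),\qquad\|r\|^2\le Cn.\tag{9}
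$$

**The model size.** Split $h=\varepsilon-r$ into components orthogonal and parallel to $\varepsilon$. Since $|\langle\varepsilon,h\rangle|=|k+D|\le2n$,
$$
\|h\|^2=\|r\|^2\sin^2\vartheta+\langle\varepsilon,h\rangle^2/V\le CL+C/a+C|\langle\varepsilon,h\rangle| .
$$
Combining this with $k\le|\langle\varepsilon,h\rangle|+|D|$, (E2) and (5) gives
$$
K\le CL+C\sqrt{K\ell L}+CaK/\ell+C_aB .
$$
Consequently,
$$
K\le C\ell L+C_aB,\qquad|D|\le CaL+C_aB.\tag{10}
$$

**Conclusion.** We have $n\chi-V=\big(k(V-n)-nD\big)/(n-k)$. Therefore
$$
|\Gamma-V|\le C|n\chi-V|\le C\big(k\sqrt{\ell/n}+|D|\big)\le CaL+C_aB .
$$
Together with (8) and (9), this gives $|n\,\mathrm{GCV}-V-L|\le CaL+C_aB$. Take $a$ small in terms of $\eta$ and $\gamma$. ∎

### B.3 Proof of Theorem 4.1 for ALO

**Counting pieces.** Call each knot, and each open interval between consecutive knots, a *piece*. For a power of two $K\ge\ell$, let $N_K$ count the pieces containing some $\lambda\in\Lambda_m$ with $K_\lambda\le K$.

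By (2), the lower endpoint of such a piece is a knot at most $7\sqrt K$, with at most $\min(K,m)$ active variables. Apply Lemma A.1(a) with $G=5\sqrt K$, bounding the integrand by one. Markov's inequality gives, outside probability $C\delta$,
$$
N_K\le CK^3/(\delta\phi(K))\qquad\text{for all such }K.\tag{11}
$$

**Random rotation.** Let $O$ be an independent Haar orthogonal matrix. The data $(OX,O\varepsilon)$ have the same law as $(X,\varepsilon)$. They also have the same coefficient path and GCV scores, and they satisfy the same events above. We may therefore condition on $(X,\varepsilon)$ and evaluate ALO for the rotated data.

For a fixed projection $H$ of rank $k$, put $d_i=(OHO^\top)_{ii}-k/n$. Then $d_i$ has the law of $g^\top(H-\frac knI)g/\|g\|^2$ with $g\sim N(0,I)$. This ratio is independent of $\|g\|$. Bernstein's inequality for Gaussian quadratic forms thus gives
$$
\|d_i\|_{L^q}\le C(\sqrt{kq}+q)/n\qquad(q\ge1).\tag{12}
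$$
For a fixed unit vector $w$, the Jensen and Cauchy–Schwarz inequalities give
$$
\mathbb E\Big(\sum_i(Ow)_i^2|d_i|\Big)^q\le n\,\mathbb E\big[(Ow)_1^2|d_1|^q\big]\le\sqrt3\,\|d_1\|_{L^{2q}}^q.\tag{13}
$$

On each piece, $H_\lambda$ is constant and $r_\lambda$ stays in the span of two orthonormal vectors $w,w'$. Hence $(Or_\lambda)_i^2\le\|r_\lambda\|^2\big((Ow)_i^2+(Ow')_i^2\big)$.

Take $q=\log\big(CK^4/(\delta^2\phi(K))\big)$. By (11)–(13), Markov's inequality and a union bound, outside probability $C\delta$,
$$
\sum_i(Or_\lambda)_i^2|d_i|\le C\,\frac{\|r_\lambda\|^2}{n}\big(\sqrt{Kq}+q\big)\tag{14}
$$
for all levels $K$ and all $\lambda\in\Lambda_m$ with $K_\lambda\le K$.

At most $p^C$ pieces contain a point satisfying (7). Applying (12) with a moment of order $C\ell$ shows that $\max_i|d_i|\le\eta/2$ on all of them, outside probability $1/p$.

**Comparison of the scores.** On these pieces, the ALO weight of observation $i$ differs from the GCV weight by at most $C|d_i|$. Take $K\in[K_\lambda,2K_\lambda)$ and $t=a/\ell$. By (9) and (14),
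$$
n|\mathrm{ALO}-\mathrm{GCV}|\le C(tK+q/t)\le CaK_\lambda/\ell+C_aB\le CaL+C_aB .
$$
The second inequality uses (E3) and $\log K\le t^2K+2\log(1/t)$. The third uses (10). The result now follows from Appendix B.2. ∎

### B.4 Proofs of Theorem 5.1 and Corollary 5.2

Apply Theorem 4.1 with $\gamma/3$ in place of $\gamma$. If $R(\lambda)\le1$, then $\mathrm{Score}(\lambda)\le V/n+2+C\Delta\le9$. The minimizer has no larger score, so Theorem 4.1 applies to it as well. Thus
$$
(1-\gamma/3)R(\widehat\lambda_m)\le(1+\gamma/3)R(\lambda)+2C\Delta .
$$
This proves Theorem 5.1. The argument is the same for any subset of $\Lambda_m$.

Under the assumptions of Corollary 5.2, [7, Sections 4 and 8] provides a deterministic penalty $\lambda_0$ such that, with probability tending to one,
$$
\|h_{\lambda_0}\|^2+L(b_{\lambda_0})\le Cs\log(ep/s)=o(n).
$$
By (4) with $t=1/2$ and $x=\log n$, with probability tending to one,
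$$
k_{\lambda_0}\le2\|\varepsilon\|\|h_{\lambda_0}\|+\|h_{\lambda_0}\|^2+4\log n=o(n).
$$
The fit $b_{\lambda_0}$ therefore occurs in $\Lambda_m$. Apply Theorem 5.1 with $\delta=1/\ell$. For $s\ge\log\log p$, the remainder is absorbed because $s\log(ep/s)$ increases in $s$. The matching minimax lower bound is in [7, 23]. ∎

## C The path near interpolation

Assume (1) and put $T=\sqrt{2\log(p/n)}\to\infty$. In our units, $Z=\sqrt nX$ is standard Gaussian, $\lambda(\tau)=\tau T/n$ and $\|\beta\|_1=o(n/T)$.

### C.1 Geometry of the dual polytope

We claim that
$$
\max_{w\in\mathcal W}\|w\|\le(1+o_P(1))\frac{\sqrt n}T,\qquad\max_{w\in\mathcal W}\langle\varepsilon,w\rangle\ge(1-o_P(1))\frac nT.\tag{15}
$$

For $g\in\mathbb R^p$, let $\nu(g)$ be the average of the $n$ largest $|g_j|$. This norm satisfies $\nu(g)\le\|g\|_\infty$ and $\nu(g)\le\|g\|/\sqrt n$. For standard Gaussian $g$, we have $\mathbb E\nu(g)\ge(1-o(1))T$. Indeed, for each fixed $u\in(0,1)$, the binomial count of coordinates above $uT$ has mean much larger than $n$.

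The two-sided Chevet inequality [29, Theorem 11.2.4] states that, for any norm $\nu\le c_0\|\cdot\|$,
$$
\mathbb E\sup_{\|w\|=1}\big|\nu(Z^\top w)-\mathbb E\nu(g)\big|\le Cc_0\sqrt n .
$$
Here the right side is a constant. Hence $\|Z^\top w\|_\infty\ge(1-o_P(1))T\|w\|$ for all $w$, which proves the first claim.

By linear programming duality, the second maximum in (15) equals $\min\{\|b\|_1:Xb=\varepsilon\}$. Any feasible $b$ lies in the kernel of the $(n-1)\times p$ Gaussian matrix obtained by projecting $Z$ orthogonally to $\varepsilon$. By the Garnaev–Gluskin theorem [13], with probability tending to one every vector in this kernel satisfies $\|b\|\le CT\|b\|_1/\sqrt n$.

Let $g=Z^\top\varepsilon/\|\varepsilon\|\sim N(0,I_p)$. Since $\mathbb E\sum_j(|g_j|-T)_+^2\le2n/T^3$,
$$
\sqrt n\|\varepsilon\|=\langle g,b\rangle\le T\|b\|_1+\|b\|\Big(\sum_j(|g_j|-T)_+^2\Big)^{1/2}\le(T+o_P(1))\|b\|_1 .
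$$
This proves the second claim.

### C.2 Proof of Lemma 3.1

**The residual.** At $\lambda=\lambda(\tau)$, the vector $r_\lambda/\lambda$ maximizes $\langle y,w\rangle-\lambda\|w\|^2/2$ over $\mathcal W$. On $\mathcal W$, both $|\langle X\beta,w\rangle|\le\|\beta\|_1$ and $\lambda\|w\|^2$ are $o_P(n/T)$. By (15) and Cauchy–Schwarz,
$$
\langle\varepsilon,r_{\lambda(\tau)}\rangle\to\tau,\qquad n\|r_{\lambda(\tau)}\|^2\to\tau^2\quad\text{in probability}.\tag{16}
$$

**The Poisson limit.** Fix $\tau_1,\dots,\tau_M$. Let $P_i=I-H_{\lambda(\tau_i)}$, and let $J_i$ be its rank. For $t_i\ge0$ with $\bar t=\sum_it_i<1$, apply (3) conditionally on $X$ to $f=\sum_it_ir_{\lambda(\tau_i)}$.

On the design event $\max_{\mathcal W}\|w\|\le2\sqrt n/T$, we have $\|f\|=O(n^{-1/2})$. The exponential factor in (3) is then bounded in $L^2$, and by (16) it converges in probability to $\exp(\sum_it_i\tau_i)$. The determinant lies in $(0,1]$, so
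$$
\mathbb E\det\Big(I-\sum_it_iP_i\Big)\to\exp\Big(-\sum_it_i\tau_i\Big).\tag{17}
$$
For $M=1$ this reads $\mathbb E(1-t)^{J_1}\to e^{-t\tau_1}$, which gives the Poisson limit.

**Separated scales.** Take $\tau_i=N^i$ and $t_i=\theta_i/\sqrt{\tau_i}$, where $\theta\in[0,1]^M$ and $N\ge4M^2$. Then $\bar t\le1/2$. For $0\le x\le\bar t$,
$$
-x-\tfrac12(1+2\bar t)x^2\le\log(1-x)\le-x-\tfrac12x^2 .
$$
Also $0\le\operatorname{tr}(P_iP_j)\le\min(J_i,J_j)$.

For each $N$, let $(J_i)$ now denote any subsequential limit in law as $n\to\infty$, and put $Y_i=(J_i-\tau_i)/\sqrt{\tau_i}$. The preceding bounds sandwich the determinant in (17) between bounded functions of the ranks. Therefore
$$
\mathbb E\exp\Big(-\langle\theta,Y\rangle-\tfrac{1+2\bar t}2\sum_{i,j}t_it_j\min(J_i,J_j)\Big)\le1\le\mathbb E\exp\Big(-\langle\theta,Y\rangle-\tfrac12\sum_it_i^2J_i\Big).
$$

Let $N\to\infty$. The marginals are Poisson, so $J_i/\tau_i\to1$ in probability. Both quadratic terms then tend to $\|\theta\|^2/2$. The Poisson marginals and Hölder's inequality also bound $e^{-\langle\theta,Y\rangle}$ in $L^2$. Hence
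$$
\mathbb Ee^{-\langle\theta,Y\rangle}\to e^{\|\theta\|^2/2}\qquad\text{for all }\theta\in[0,1]^M .
$$
Every limit of $Y$ has Gaussian marginals, and thus an entire Laplace transform. It follows that $Y\Rightarrow N(0,I_M)$, and
$$
\Pr\big(\max_i(J_i-\tau_i)\ge5\big)\to1-2^{-M}.
$$
The subsequential limits were arbitrary, so we may take them along subsequences attaining the limit inferior in the lemma. Choose $M$ large, and then $N$ large. ∎

### C.3 Proof of Theorem 3.2

**Both scores fall below the noise level.** Fix $\tau$, and consider $\lambda(\tau)$ on the event that $n-k_{\lambda(\tau)}$ equals a given integer $J\ge\tau+5$. By (16), $\mathrm{GCV}=\tau^2/J^2+o_P(1)$.

For ALO, rotate the data as in Appendix B.3. Choose $J+1$ orthonormal vectors whose span contains $r$ and whose first $J$ members span the range of $I-H$. Their image under $O$ has the law of the Gram–Schmidt frame of an $n\times(J+1)$ Gaussian matrix. Denote the rows of that matrix by $g_i$.

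After scaling by $\sqrt n$, the triangular Gram–Schmidt factor tends to the identity. For the rotated data, uniformly in $i$,
$$
n(1-H_{ii})=(1+o_P(1))\|g_{i,1:J}\|^2,\qquad\sqrt n\,r_i/\|r\|=\langle v,g_i\rangle,
$$
where $\|v\|=1+o_P(1)$. By the law of large numbers, $n^{-1}\sum_ig_ig_i^\top/\|g_{i,1:J}\|^4$ converges to a diagonal matrix. Its entries are $1/(J(J-2))$ and $1/((J-2)(J-4))$. Thus
$$
\mathrm{ALO}\le\tau^2/(J-4)^2+o_P(1).
$$

The ranks are tight, so only finitely many values of $J$ need be considered. By Lemma 3.1, for every $\delta>0$ there is $c_\delta>0$ such that, for large $n$, both scores have minimum at most $1-c_\delta$ with probability at least $1-2\delta$.

**Location of the minimizer.** For any fixed $\eta$, Theorem 4.1 shows that all fits with $k_\lambda\le(1-\eta)n$ have score at least $1-o_P(1)$. Hence $k_{\widehat\lambda}/n\to1$ in probability. Also, $\mathrm{Score}(\widehat\lambda)\le1$ with probability tending to one.

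On that event, the selected residual has $\|r\|\le\sqrt n$. For either score, Cauchy–Schwarz gives $\|r\|_1\le\sqrt{n(n-k)}=o_P(n)$. For any $A>0$,
$$
|\langle\varepsilon,r\rangle|\le A\|r\|_1+\sqrt n\,\Big(\sum_i\varepsilon_i^2\mathbf 1\{|\varepsilon_i|>A\}\Big)^{1/2}.
$$
Letting $n\to\infty$ and then $A\to\infty$ gives $\langle\varepsilon,r\rangle=o_P(n)$. Therefore $\|h\|^2\ge V-2\langle\varepsilon,r\rangle=n(1-o_P(1))$. Finally, (E2) gives $L(b_{\widehat\lambda})\ge cn/\ell$. ∎

## D Technical lemmas

### D.1 Proof of Lemma A.1

For a sign vector $z$ with support $S$, put
$$
\alpha(y)=(X_S^\top X_S)^{-1}X_S^\top y,\qquad v=(X_S^\top X_S)^{-1}z_S .
$$
Wherever the solution has sign $z$, its active part is $\alpha(y)-\lambda v$. If $|S|\le m+1$, then $\|v\|_1\le(m+1)/\phi$.

**Types of knots.** By continuity, the signed support at a knot is contained in those of the two adjacent open intervals. At least one inclusion is strict.

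If an adjacent interval had two extra coordinates $i,j$, then $v_i,v_j\ne0$ and $\alpha_i(y)/v_i=\alpha_j(y)/v_j$. This confines $y$ to one of finitely many hyperplanes, which we discard.

Every knot therefore has a type $(z,j)$: an adjacent interval has sign $z$, and exactly coordinate $j$ of its support vanishes at the knot. For such a knot, $v_j\ne0$ and $\lambda=\alpha_j(y)/v_j$. In particular, each type occurs at most once on a path.

**Counting knots.** Put $u=1/(2G)$. Let $\mathcal A_1\supseteq\mathcal A$ consist of the pairs $(\varepsilon,b')$ for which some $(\varepsilon,b)\in\mathcal A$ satisfies
$$
\|b'-b\|_1\le u,\qquad\|b\|_0-1\le\|b'\|_0\le\|b\|_0 .
$$
Let $\mathcal Y_{z,j}$ be the set of responses having a knot $\lambda\le\bar\lambda+1$ of type $(z,j)$ with $(\varepsilon,b_\lambda)\in\mathcal A_1$. Only supports of size at most $m+1$ contribute.

Consider the linear map
$$
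(y,t)\longmapsto(y',\lambda)=\big(y+tz_jX_j,\ \alpha_j(y)/v_j\big)\qquad\text{on }\mathcal Y_{z,j}\times(0,u).
$$
Since $\alpha_j(X_j)=1$, it is injective and its determinant has absolute value $1/|v_j|$.

At the knot, $X_j^\top r_\lambda=\lambda z_j$. The optimality conditions therefore show that the solution at $(y',\lambda)$ is $b_\lambda(y)+tz_je_j$, with unchanged residual. This solution has sign $z$, and the new pair lies in $\mathcal A^+$.

The Gaussian density at $y'$ is at least $\exp(-uG-2u^2)\ge e^{-1}$ times the density at $y$. Changing variables gives
$$
u\Pr(y\in\mathcal Y_{z,j})\le e|v_j|\int_0^{\bar\lambda+1}\Pr\big(\operatorname{sign}b_\lambda=z,\ (\varepsilon,b_\lambda)\in\mathcal A^+\big)\,d\lambda .
$$
Sum over $j$ and then over $z$. At each $\lambda$, the sign events are disjoint. Write $\mathcal I$ for the integral in the lemma. The expected number of knots $\lambda\le\bar\lambda+1$ with $(\varepsilon,b_\lambda)\in\mathcal A_1$ is then at most $e(m+1)\mathcal I/(u\phi)$. This proves (a).

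**Points between knots.** Suppose $(\varepsilon,b_\lambda)\in\mathcal A$ for some $\lambda\le\bar\lambda$, and put $u'=u\phi/(m+1)$.

If $[\lambda,\lambda+u']$ contains a knot, the pair at the first such knot lies in $\mathcal A_1$. The preceding count bounds the probability of this case.

Otherwise, the pair lies in $\mathcal A^+$ throughout an interval of length $u'$. By Markov's inequality, this has probability at most $\mathcal I/u'$. Adding the two bounds and using $2(e+1)\le8$ proves (b). ∎

### D.2 Proof of Lemma B.1

Write $\mathcal B(b)$ for the event $\big|\|\xi\|-\sqrt n\,\omega(b)\big|>(2+2\sqrt x)\,\omega(b)$, evaluated at $b$. Fix a sign vector $z$ with support $S$, where $|S|<n$, and let $Q=\det(X_S^\top X_S)$.

**A deterministic coefficient vector.** Fix $b$ with sign $z$. If $b=\beta$, then $\xi=0$ and $\mathcal B(b)$ is empty. Otherwise, put $u=b-\beta$ and $\rho^2=L(b)/n$, and define
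$$
r=\varepsilon-Xu,\qquad g=\frac{\rho^2\varepsilon+Xu}{\rho\sqrt{1+\rho^2}},\qquad c=\frac{\Sigma u}{u^\top\Sigma u},\qquad X^0=X-Xu\,c^\top .
$$
Computing covariances shows that $X^0$, $r$ and $g$ are independent, with $g\sim N(0,I)$. Moreover,
$$
\varepsilon=(1-\omega^2)r+\omega g,\qquad X=X^0+(\omega g-\omega^2r)c^\top .
$$

Let $\mathcal F$ be generated by $X^0$, $r$ and $\langle g,r\rangle$. Then $X^\top r$ is $\mathcal F$-measurable. Given $\mathcal F$, the component $g^\perp$ of $g$ orthogonal to $r$ is standard Gaussian in dimension $n-1$, and $\xi=\omega g^\perp$. Concentration of the Gaussian norm gives
$$
\Pr(\mathcal B(b)\mid\mathcal F)\le2e^{-2x}.
$$

Given $\mathcal F$, the matrix $X_S$ is a fixed matrix plus the rank-one term $\omega g^\perp c_S^\top$. Each maximal minor $W$ is therefore affine in $g^\perp$, and so
$$
\mathbb E[W^4\mid\mathcal F]\le3\,\mathbb E[W^2\mid\mathcal F]^2 .
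$$
By the Cauchy–Binet formula, $Q$ is the sum of the squared minors. Minkowski's inequality gives $\mathbb E[Q^2\mid\mathcal F]^{1/2}\le\sqrt3\,\mathbb E[Q\mid\mathcal F]$. By Cauchy–Schwarz,
$$
\mathbb E[Q\,\mathbf 1_{\mathcal B(b)}\mid\mathcal F]\le3e^{-x}\,\mathbb E[Q\mid\mathcal F].\tag{18}
$$

**The fitted coefficient vector.** We use the change of variables underlying the Kac–Rice formula [4]. For $\zeta\in\mathbb R^S$, let $b(\zeta)$ be the vector supported on $S$ that solves $X_S^\top(y-Xb)=\zeta$. Define
$$
\mathcal E(\zeta)=\big\{\operatorname{sign}b(\zeta)=z,\ \|X_{S^c}^\top(y-Xb(\zeta))\|_\infty\le\lambda\big\}.
$$
The event $\mathcal E(\lambda z_S)$ says exactly that the Lasso solution has sign $z$.

The map $b\mapsto\zeta$ has absolute Jacobian $Q$. For any ball $U\subset\mathbb R^S$,
$$
\int_U\Pr\big(\mathcal E(\zeta)\cap\mathcal B(b(\zeta))\big)\,d\zeta
=\int_{\operatorname{sign}b=z}\mathbb E\big[Q\,\mathbf 1_{\mathcal B(b)}\,\mathbf 1\{X_S^\top r\in U,\ \|X_{S^c}^\top r\|_\infty\le\lambda\}\big]\,db .
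$$
The last indicator is $\mathcal F$-measurable. Apply (18) and reverse the change of variables. The right side is then at most $3e^{-x}\int_U\Pr(\mathcal E(\zeta))\,d\zeta$.

Divide by the volume of $U$, and shrink $U$ to $\lambda z_S$. Almost surely, none of the inequalities defining $\mathcal E(\lambda z_S)$ is tight, because each involves a nondegenerate Gaussian variable given $X$. The condition defining $\mathcal B$ is open in $b$. Fatou's lemma on the left and dominated convergence on the right give
$$
\Pr\big(\operatorname{sign}b_\lambda=z,\ \mathcal B(b_\lambda)\big)\le3e^{-x}\Pr(\operatorname{sign}b_\lambda=z).
$$
For $S=\varnothing$, this follows directly from (18) with $Q=1$. Summing over $z$ completes the proof. ∎
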